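# Minimax estimation of transition probabilities at short and long lags for slowly varying, finite-state Markov processes

Claude

*Autonomous unpublished manuscript*

A finite-state, inhomogeneous Markov process changes state on a time scale $\delta$, and one path is recorded at $n$ independent random times. Hall and Bura showed that, when $n\delta\to\infty$, transition probabilities can be estimated consistently over lags of larger order than $\delta$. We suppose that the generator is Hölder-smooth in time and uniformly ergodic, and that the design density is bounded above and below. For all $n$ and all small $\delta$ we then determine, up to constants, the minimax rate in the supremum norm at every lag up to half the observation period. In particular, as $\delta\to0$, the whole transition function can be estimated consistently if and only if $n^2\delta\to\infty$. A single estimator attains the rate at all lags, satisfies the Chapman–Kolmogorov equations, and adapts to smoothness up to a chosen order. It uses known bounds for the model, but need not know $\delta$ if $n^{\zeta-2}\le\delta\le n^{-\zeta}$ for a given $\zeta>0$. The same rates hold for chains that move on a known grid.

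*Keywords:* adaptive estimation; Chapman–Kolmogorov equations; local stationarity; minimax rate; random sampling; transition probability

## 1. Introduction

A record of the presence or absence of a species raises two questions: how likely the species was to be present at a given epoch, and how quickly presence and absence alternated. In a Markov model the first concerns state probabilities. The second concerns transition probabilities over lags comparable with the typical time, $\delta$, between transitions.

Hall and Bura (2004) studied such a process, observed at $n$ random times in $[0,1]$. They assumed that $n\delta\to\infty$ and that $\delta$ is polynomially small. Their Theorems 4.1 and 4.2 give uniform strong consistency, without a rate, for estimators of the state probabilities and of transition probabilities over lags of larger order than $\delta$. At those lags the process has forgotten its starting state, so the theorems answer the first question but not the second. The authors also point out that their estimators violate the Chapman–Kolmogorov equations and lose relative accuracy at short lags.

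We treat all lags, with no relation imposed between $n$ and $\delta$. Suppose the generator is $\delta^{-1}Q(t)$, where $Q$ is bounded, has Hölder smoothness $\beta$, and mixes at exponential rate $\gamma$. Put

$$N_0=3+\min(n,\delta^{-1}),\qquad N_1=3+\min(n^2\delta,\delta^{-1}),\qquad r_j=\Big(\frac{\log N_j}{N_j}\Big)^{\beta/(2\beta+1)}.\tag{1.1}$$

Under the conditions of Section 3, the minimax rate for estimating the transition matrix at lag $u\delta\le\frac12$, uniformly in time, is

$$\rho(u)=\min(u,1)\,r_0+\min(1,ur_1)\,e^{-\gamma u}.\tag{1.2}$$

The rate for the whole transition function is therefore $r_1$. Consistency survives even when $n^{1-\zeta}$ transitions separate typical neighbouring observations, because a random design still contains about $n^2\delta$ pairs of points within distance $\delta$. Our estimators differ from Hall and Bura's, but under their hypotheses alone we recover the conclusions of both their theorems, with a rate.

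The closest later work is that of Truquet (2019). For a finite-state chain observed at each of its $n$ steps, with Hölder exponent $\beta<1$, he bounds the uniform error of kernel estimators by $O_p[h^\beta+\{\log n/(nh)\}^{1/2}]$. Truquet (2020) treats higher smoothness. Bladt and Lemvig (2026) obtain uniform rates for intensities from many continuously observed paths. Aurouet and Patilea (2025) do so for homogeneous chains with covariates, from many sparsely observed paths. Discretely or randomly sampled homogeneous processes are studied by Duffie and Glynn (2004), Bladt and Sørensen (2005), Barsotti *et al.* (2014) and Chorowski and Trabs (2016). The idea that random sampling reveals behaviour faster than the mean sampling rate goes back to Shapiro and Silverman (1960). To our knowledge, neither (1.2) nor the threshold $n^2\delta\to\infty$ has been obtained before for this problem.

Section 2 constructs the estimators, Section 3 states their properties, and Section 4 gives proofs. Chains on a grid are handled in the Appendix.

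## 2. Nonparametric estimators

### 2.1. Model, and first-order estimators

Let $X$ be a right-continuous Markov process on $\mathcal I=[0,1]$ with states $1,\dots,q$, where $q\ge2$. Write $p(t)$ for the row vector of state probabilities and $P(s,t)$ for the transition matrix from time $s$ to time $t$. We observe $X$ at the order statistics $T_1<\dots<T_n$ of a random sample, independent of $X$, whose density satisfies $f\ge f_0>0$ on $\mathcal I$.

The symbol $\|\cdot\|$ denotes the $\ell_1$ norm of a row vector, or the largest $\ell_1$ norm of the rows of a matrix, and $\|\cdot\|_\infty$ is its supremum over $\mathcal I$. The unit row vectors are $e_1,\dots,e_q$, and $\mathbf 1$ is the column of ones. The letter $v$ always denotes a row vector whose entries sum to zero. Given $\kappa>0$, let $\Sigma$ be the set of probability vectors with all entries at least $\kappa$. Nearest points are taken with respect to $\|\cdot\|$, with ties broken measurably.

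*The smoother.* Fix a degree $d\ge0$. For $h\in\{1,\frac12,\frac14,\dots\}$, divide $\mathcal I$ into windows of length $h$. Cut each window into $2d+1$ equal parts, and call the odd-numbered parts *strips*. Given responses $y_k$ attached to times $s_k$, let $\bar y_J$ be their average over $s_k\in J$. On each window, define $S_h[y_k]$ to be the polynomial $g$, of degree at most $d$, such that the average of $g(s_k)$ over $s_k\in J$ equals $\bar y_J$ for each of the $d+1$ strips $J$.

If every strip contains data, this polynomial exists, is unique, and satisfies

$$\|S_h[y_k]\|_\infty\le\Lambda\max_J\|\bar y_J\|,\qquad\Lambda=(d+1)(2d+1)^d.\tag{2.1}$$

Indeed, a strip average of a real polynomial is its value at some point of the strip. These $d+1$ points are at least $h/(2d+1)$ apart, so Lagrange's formula gives (2.1). Uniqueness follows, and hence existence. The vector case follows by applying linear functionals. If a required strip is empty, we set the estimator with bandwidth $h$ equal to zero.

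*The bandwidth.* We use the method of Lepski (1991). Given $N\ge3$ and a constant $K$, put

$$\sigma(h)=K\{\log N/(Nh)\}^{1/2},$$

and let $\mathcal H$ be the set of dyadic $h\le1$ with $\sigma(h)\le1$. From estimators $\hat g_h$ we select $\hat g=\hat g_{\hat h}$, where

$$\hat h=\max\{h\in\mathcal H:\ \|\hat g_h-\hat g_{h'}\|_\infty\le4\sigma(h')\text{ for all }h'\in\mathcal H\text{ with }h'\le h\}.\tag{2.2}$$

If $\mathcal H$ is empty we take $\hat g=0$.

*State probabilities.* Choose $\tau\in(0,1]$, and define $N_0(\tau)$ and $N_1(\tau)$ by replacing $\delta$ with $\tau$ in (1.1). Call the intervals $[k\tau,(k+1)\tau)\subseteq\mathcal I$ *blocks*. From each non-empty block keep only the first observation time, $s_k$. Apply (2.2), with $N=N_0(\tau)$, to $\hat g_h=S_h[e_{X(s_k)}]$. Our estimator $\hat p(t)$ is the point of $\Sigma$ nearest to $\hat g(t)$.

### 2.2. Second-order estimators

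Suppose now that $X$ has a generator $G(t)$. A block *supplies a pair* if its first and last thirds both contain an observation time. Let $s_k$ and $t_k$ be the first and last times in the $k$th such block, and put $\nu_k=(t_k-s_k)/\tau\in[\frac13,1]$.

Difference quotients over these pairs have a bias that does not vanish when $\tau$ is of order $\delta$. We remove it by solving a fixed-point equation. Put $a=1/(4q\Lambda)$, let $[H]$ be the matrix $H$ with its entries truncated to $[-a,a]$, and define

$$R(\nu,H)=\nu^{-1}(e^{\nu[H]}-I)-[H].$$

The exponential series shows that, for $0<\nu\le1$,

$$\|R(\nu,H)-R(\nu,H')\|\le(e^{qa}-1)\|H-H'\|\le(2\Lambda)^{-1}\|H-H'\|.\tag{2.3}$$

Let $\hat H_h$ be the piecewise polynomial matrix function that solves

$$e_i\hat H_h=S_h\big[\nu_k^{-1}(e_{X(t_k)}-e_i)-e_iR\{\nu_k,\hat H_h(s_k)\}\big],\qquad1\le i\le q,\tag{2.4}$$

where the $i$th equation uses only the pairs with $X(s_k)=i$. By (2.1) and (2.3), the right-hand side is a contraction with constant $\frac12$. The solution is therefore unique and can be found by iteration. Select $\hat H$ by (2.2), with $N=N_1(\tau)$.

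Next we combine $\hat H$ with $\hat p$, which may be much more accurate. Let $\mathcal K$ be a closed set of generators known to contain every $G(t)$. Divide $\mathcal I$ into *cells* of length $\tau|\log\tau|$, the last possibly shorter. On the cell with left endpoint $x$, let $\bar p=\hat p(x)$, and let $\bar G$ be the point of $\mathcal K$ nearest to $\hat H(x)/\tau$. On that cell put

$$\hat G=\bar G+\mathbf 1(\lambda\bar p-\bar p\bar G)-\lambda I,\qquad\lambda=\max_j\,(\bar p\bar G)_j/\bar p_j.\tag{2.5}$$

The vector $\lambda\bar p-\bar p\bar G$ is non-negative and sums to $\lambda$, so (2.5) adds a random resetting of the state at rate $\lambda\ge0$. Thus $\hat G$ is a generator, and

$$\bar p\hat G=0,\qquad v\hat G=v\bar G-\lambda v,\qquad\|\hat G-\bar G\|\le2\lambda\le2\kappa^{-1}\|\bar p\bar G\|.\tag{2.6}$$

The correction makes $\bar p$ invariant and cannot slow the mixing.

Finally, let $\hat P(s,t)$ be the transition function generated by $\hat G$, as in the product-integral construction of Aalen and Johansen (1978). It satisfies the Chapman–Kolmogorov equations exactly, so the fitted process can be simulated in continuous time.

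### 2.3. Empirical choice of block length

If $\delta$ is unknown, let $\tau_*$ be the smallest dyadic $\tau\in[n^{-2},1]$ with two properties: at least $(\log n)^2$ blocks supply pairs, and $X(s_k)\ne X(t_k)$ for a proportion at least $\kappa/2$ of those pairs. Take $\tau_*=1$ if there is none. We use $\hat\tau=c_*\tau_*$, where $c_*\in(0,1)$ is a small constant.

## 3. Theoretical properties

### 3.1. Classes of processes

Fix $A\ge1$, $\gamma>0$, $B\ge4\gamma$, $0<\kappa<1/q$, $L>0$ and $0<\beta\le d+1$. Call a function *$(\beta,L)$-smooth* if it has $\lceil\beta\rceil-1$ derivatives, the last being Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. Write $\ell=|\log\delta|$ and $\beta_1=\min(\beta,1)$.

Let $\mathcal G$ be the compact set of generators $Q$ whose invariant law lies in $\Sigma$ and which satisfy

$$\|Q\|\le B,\qquad\|ve^{uQ}\|\le Ae^{-\gamma u}\|v\|\quad\text{for all }u\ge0\text{ and all }v.$$

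Every compact family of irreducible generators lies in such a set. Reversibility is not required, and individual rates may vanish.

**Assumption 3.1 (jump model).** *The generator of $X$ is $G(t)=\delta^{-1}Q(t)$, where $Q:\mathcal I\to\mathcal G$ is $(\beta,L)$-smooth. The initial law is arbitrary.*

In this model we write $u=u(s,t)=(t-s)/\delta$.

Similarly, let $\mathcal G'$ be the set of stochastic matrices $\Pi$ whose invariant law lies in $\Sigma$ and which satisfy $\|v\Pi^k\|\le Ae^{-\gamma k}\|v\|$ for all $k\ge0$ and all $v$.

**Assumption 3.2 (grid model).** *The process moves only at the times $k\delta$, $k\ge1$, with transition matrices $\Pi(k\delta)$, where $\Pi:\mathcal I\to\mathcal G'$ is $(\beta,L)$-smooth. The initial law is arbitrary.*

Here $u(s,t)$ is the number of grid points in $(s,t]$. With $\beta=1$ and suitable constants, this model contains the first archetypal process of Hall and Bura, under their Assumption A.1.

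We call $q,d,f_0,A,B,\gamma,\kappa$ the *structural constants* and treat them as known. The estimators never use $\beta$ or $L$. Constants $c,C>0$ may change from line to line. They do not depend on $n$, $\delta$, the lag or the particular process in the class.

### 3.2. Main results

The first result needs neither model. Let $\omega(g,h)$ be the supremum, over subintervals of $\mathcal I$ of length at most $h$, of the error of best uniform approximation of $g$ by polynomials of degree at most $d$.

**Theorem 3.1.** *Suppose that, for some $\pi:\mathcal I\to\Sigma$, $b\ge0$ and $A_1,\gamma_1>0$, and for all $s\le t$ and $v$,*

$$\|vP(s,t)\|\le A_1e^{-\gamma_1(t-s)/\delta}\|v\|,\qquad\|p(t)-\pi(t)\|\le b+2A_1e^{-\gamma_1t/\delta}.\tag{3.1}$$

*Let $c_1>0$, $c_1\delta\le\tau\le1$, $N=N_0(\tau)$ and $D\ge1$. If $K$ exceeds a constant depending only on $q,d,f_0,A_1,\gamma_1,c_1,D$, then with probability at least $1-N^{-D}$,*

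$$\|\hat p-\pi\|_\infty\le C\inf_{0<h\le1}\Big\{b+\omega(\pi,h)+\Big(\frac{\log N}{Nh}\Big)^{1/2}\Big\}.$$

Hall and Bura assume that $n\delta\to\infty$ and $\delta=O(n^{-\zeta})$ for some $\zeta>0$. They also assume that, on an interval $[\eta,1]$ with $\eta\to0$,

$$\begin{gathered}\|p(s)-p(t)\|\le C\delta^{-1}\max(|t-s|,\delta\ell)^2,\qquad p_i(t)\ge\kappa,\\ |\Pr\{X(s)=i,X(t)=j\}-p_i(s)p_j(t)|\le Ce^{-c|t-s|/\delta}.\end{gathered}\tag{3.2}$$

**Corollary 3.1.** *Under those conditions, compute $\hat p$ on $[\eta,1]$, rescaled to $\mathcal I$, with $\tau=\delta$ and $K$ sufficiently large. With probability 1,*

$$\sup_{\eta\le t\le1}\|\hat p(t)-p(t)\|=O(\delta^{1/3}\ell^{2/3}).$$

*Moreover, $\hat p_i(s)\hat p_j(t)$ and $\hat p_j(t)$ estimate $\Pr\{X(s)=i,X(t)=j\}$ and $\Pr\{X(t)=j\mid X(s)=i\}$, respectively, with error $O(\delta^{1/3}\ell^{2/3}+e^{-c|t-s|/\delta})$, uniformly in $s,t\in[\eta,1]$.*

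The next two theorems are our main result. Recall (1.1) and (1.2), and note that $N_1\le N_0$, so $r_0\le r_1\le1$.

**Theorem 3.2.** *Let Assumption 3.1 hold. Take $\tau=a\delta/B$ and $\mathcal K=\delta^{-1}\mathcal G$, and let $K$ exceed a constant depending only on the structural constants. There exist $\delta_0,C>0$ such that, for all $n\ge1$ and $\delta\le\delta_0$,*

$$\mathrm E\sup_{0\le s<t\le1}\frac{\|\hat P(s,t)-P(s,t)\|}{\rho\{u(s,t)\}}\le C,\qquad\mathrm E\sup_{2\delta\ell/\gamma\le t\le1}\frac{\|\hat p(t)-p(t)\|}{r_0}\le C.\tag{3.3}$$

**Theorem 3.3.** *Suppose $f$ is supported on $\mathcal I$ and bounded by $f_1<\infty$. There exist $\delta_0,c>0$ with the following property. Let $n\ge1$, $\delta\le\delta_0$ and $0<u\le1/(2\delta)$, and let $\check P$ be any estimator, which may use $\delta$, $u$ and $f$. Then some process satisfying Assumption 3.1, with uniform initial law, has*

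$$\Pr\Big\{\sup_{0\le s\le1-u\delta}\|\check P(s,s+u\delta)-P(s,s+u\delta)\|\ge c\rho(u)\Big\}\ge\tfrac12.$$

*Likewise, for any estimator $\check p$, some such process has $\sup_{t\ge1/2}\|\check p(t)-p(t)\|\ge cr_0$ with probability at least $\frac12$.*

Since $\sup_u\rho(u)\le Cr_1$ and $\rho(1)\ge e^{-\gamma}r_1$, we obtain the following.

**Corollary 3.2.** *Under the conditions of Theorems 3.2 and 3.3, the minimax value of $\mathrm E\sup_{s\le t}\|\check P(s,t)-P(s,t)\|$ lies between two constant multiples of $r_1$. If $\delta\to0$, it converges to zero if and only if $n^2\delta\to\infty$.*

For $\delta=n^{-\alpha}$ the effective sample sizes have the following orders. Hall and Bura's conditions require $\alpha<1$.

| Range | State probabilities ($N_0$) | Whole transition function ($N_1$) |
|---|---|---|
| $0<\alpha\le1$ | $n^\alpha$ | $n^\alpha$ |
| $1<\alpha<2$ | $n$ | $n^{2-\alpha}$ |
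| $\alpha\ge2$ | $n$ | bounded |

In the first two ranges, knowledge of $\delta$ is unnecessary.

**Theorem 3.4.** *Let Assumption 3.1 hold, with $n^{\zeta-2}\le\delta\le n^{-\zeta}$ for some $\zeta>0$. Take $\tau=\hat\tau$, and let $\mathcal K$ be the set of all generators. Choose $c_*$ sufficiently small and then $K$ sufficiently large, depending only on $\zeta$ and the structural constants. Then both suprema in (3.3) are at most $C$ with probability $1-O(n^{-2})$. Hence, with probability 1, they are at most $C$ for all large $n$.*

**Theorem 3.5.** *Theorems 3.2 and 3.3, and Corollary 3.2, hold under Assumption 3.2 when $\delta$ is known. Here lags are restricted to integers $u\ge1$, and the estimators are modified as in the Appendix.*

Short lags need not cost relative accuracy. In the jump model, suppose all off-diagonal entries of $Q(t)$ are at least $\kappa'>0$. Considering paths with at most one jump when $u\le1$, and using the Chapman–Kolmogorov equations when $u>1$, we see that all entries of $P(s,t)$ exceed $c\min(u,1)$. Since $\rho(u)\le C\min(u,1)r_1$, Theorem 3.2 gives

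$$\mathrm E\sup_{s<t}\max_{i,j}\big|\hat P_{ij}(s,t)/P_{ij}(s,t)-1\big|\le Cr_1.$$

Irregularity of the design is essential when $1<\alpha<2$. If instead $T_k=k/n$ and $\alpha>1$, then no estimator of $P(s,s+\delta)$ is consistent throughout the jump model. This is shown at the end of the proof of Theorem 3.3.

## 4. Technical arguments

We use two standard inequalities. By Azuma (1967), a sum of $M$ real martingale differences, each bounded by $z$, exceeds $My$ in absolute value with probability at most $2\exp\{-My^2/(2z^2)\}$. By Chernoff's inequality, a sum of independent indicators with mean $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/8}$.

### Proof of Theorem 3.1

*Step 1: the bandwidth rule.* Suppose $\|\hat g_h-g\|_\infty\le\phi(h)+\sigma(h)$ for all $h\in\mathcal H$, where $\phi\ge0$ is non-decreasing. We claim that

$$\min(1,\|\hat g-g\|_\infty)\le9\inf_{0<h\le1}\{\phi(h)+\sigma(h)\}.\tag{4.1}$$

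Fix $h$ and put $z=\phi(h)+\sigma(h)$. We may assume $z\le\frac12$. Let $h^*\le1$ be the largest dyadic number with $\sigma(h^*)\ge z$. Then $h^*\le h$ and $\sigma(h^*)\le\sqrt2z$, so $h^*\in\mathcal H$. For $h'\le h^*$ in $\mathcal H$ we have $\phi(h')\le z\le\sigma(h')$, and hence $\|\hat g_{h'}-g\|_\infty\le2\sigma(h')$. Thus $\hat h\ge h^*$, and $\|\hat g-g\|_\infty\le6\sigma(h^*)\le9z$.

If $\mathcal H$ is empty then (4.1) holds trivially, so assume it is not. Then $N\ge K^2\log N$ and, for large $K$, $n\ge N-3\ge N/2$. In Steps 2 and 3 the constants do not depend on $K$.

*Step 2: the design.* We treat together the times $s_k$ of Section 2.1, with $N=N_0(\tau)$, and those of Section 2.2, with $N=N_1(\tau)$. Let $M_J$ be the number of these times in a strip $J$. We claim that, outside an event of probability $CN^{1-cK^2}$, every strip of every $h\in\mathcal H$ satisfies

$$M_J\ge cNh,\qquad\text{and hence}\qquad M_J\ge M_J\,\sigma(h)^2\ge cK^2\log N.\tag{4.2}$$

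Extend the unordered sample to an infinite sequence. Retain its first $n'$ terms, where $n'$ is an independent Poisson variable with mean $n/2$. These form a Poisson process with intensity at least $nf_0/2$ on $\mathcal I$. It is contained in the sample except with probability $\Pr(n'>n)\le e^{-n/6}\le N^{-K^2/12}$. Adding points cannot stop a block from being non-empty or from supplying a pair, so it suffices to count such blocks for the Poisson process.

Blocks are then independent. Each is non-empty with probability at least $1-e^{-nf_0\tau/2}\ge c\min(1,n\tau)$. Each supplies a pair with probability at least $(1-e^{-nf_0\tau/6})^2\ge c\min(1,n^2\tau^2)$. In both cases the bound is at least $cN\tau$.

Since $N\le4/\tau$, each $h\in\mathcal H$ is at least $K^2\tau/4$. For large $K$, a strip therefore contains at least $ch/\tau$ whole blocks. By Chernoff's inequality, its count falls short of (4.2) with probability at most $e^{-cNh}\le N^{-cK^2}$. There are at most $2(d+1)N$ strips in all, which proves the claim. The argument allows $f$ to have mass outside $\mathcal I$, points there being discarded.

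*Step 3: concentration.* Condition on the design, and let $s_1<\dots<s_M$ lie in distinct blocks. We use the martingale method for dependent sequences (see Kontorovich and Ramanan 2008). The Doob martingale of $\sum_ke_{X(s_k)}$ has increments

$$\sum_{j\ge k}\{e_{X(s_k)}-e_{X(s_{k-1})}P(s_{k-1},s_k)\}P(s_k,s_j),$$

where for $k=1$ the subtracted vector is $p(s_1)$. The vector in braces sums to zero, and $s_j-s_k\ge(j-k-1)c_1\delta$. By (3.1) the increments are bounded by a constant. Hence

$$\Pr\Big[\Big\|M^{-1}\sum_k\{e_{X(s_k)}-p(s_k)\}\Big\|>y\Big]\le2qe^{-cMy^2}.\tag{4.3}$$

The same spacing and the second part of (3.1) give

$$M^{-1}\sum_k\|p(s_k)-\pi(s_k)\|\le b+C/M.\tag{4.4}$$

*Step 4: conclusion.* Write

$$\hat g_h-\pi=\{S_h[\pi(s_k)]-\pi\}+S_h[p(s_k)-\pi(s_k)]+S_h[e_{X(s_k)}-p(s_k)],$$

and suppose (4.2) holds. Because $S_h$ reproduces polynomials, (2.1) bounds the first term by $(1+\Lambda)\omega(\pi,h)$. Since $1/M_J\le C\sigma(h)/K^2$, (4.4) bounds the second by $\Lambda b+\sigma(h)/2$ when $K$ is large. By (4.3) with $y=\sigma(h)/(2\Lambda)$, the third is at most $\sigma(h)/2$ for all $h\in\mathcal H$, except with probability $CN^{1-cK^2}$.

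For large $K$ the exceptional probabilities total at most $N^{-D}$. Now apply (4.1). Passing to the nearest point of $\Sigma$ at most doubles the error, and leaves it at most 2. □

### Proof of Corollary 3.1

On $[\eta,1]$, (3.2) gives $\|P(s,t)-\mathbf 1p(t)\|\le Ce^{-c(t-s)/\delta}$. Since $v\mathbf 1=0$, (3.1) holds after rescaling, with $\pi=p$ and $b=0$. The rescaled design density is at least $f_0/2$ for large $n$.

Adding the first bound in (3.2) over steps of length at most $\delta\ell$ gives $\omega(p,h)\le Ch\ell$ for $h\ge\delta\ell$. Also $N_0$ is of order $\delta^{-1}\ge cn^\zeta$. Apply Theorem 3.1 with $h=(\delta/\ell)^{1/3}$ and $D\ge2/\zeta$, and then the Borel–Cantelli lemma. The remaining assertions follow from (3.2). □

### Proof of Theorem 3.2

For later use we allow any deterministic $\tau\in[c_1\delta,a\delta/B]$, where $c_1>0$ is fixed. Then $N_j(\tau)$ is of the same order as $N_j$. Throughout, $\delta_0$ is taken sufficiently small.

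Let $\pi(t)$ be the invariant law of $Q(t)$, and let $\pi_0$ be the uniform law. For $Q\in\mathcal G$ the matrix $\mathbf 1\pi_0-Q$ is invertible, since a left null vector must sum to zero and be fixed by every $e^{uQ}$. The invariant law equals $\pi_0(\mathbf 1\pi_0-Q)^{-1}$, an infinitely differentiable function of $Q$ near the compact set $\mathcal G$.

A bounded $(\beta,L)$-smooth function has bounded intermediate derivatives. By the chain rule and Taylor's theorem, therefore, both $g=Q$ and $g=\pi$ satisfy

$$\omega(g,h)\le Ch^\beta,\qquad\|g(s)-g(t)\|\le C|s-t|^{\beta_1}.\tag{4.5}$$

Since $N_0\le4/\delta$ and $\beta/(2\beta+1)<\beta_1$, we also have

$$(\delta\ell)^{\beta_1}\le Cr_0\le Cr_1.\tag{4.6}$$

*Step 1: mixing.* Transition functions $P',P''$ with bounded generators $G',G''$ satisfy Duhamel's identity,

$$P'(s,t)-P''(s,t)=\int_s^tP'(s,x)\{G'(x)-G''(x)\}P''(x,t)\,dx.\tag{4.7}$$

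Suppose $\|\delta G'(x)-Q_*\|\le\varepsilon$ on $[s,t]$, for some fixed $Q_*\in\mathcal G$. Taking $G''=Q_*/\delta$ shows that $\phi(y)=e^{\gamma y}\|vP'(s,s+y\delta)\|$ satisfies $\phi(y)\le A\|v\|+A\varepsilon\int_0^y\phi$. By Gronwall's inequality,

$$\|vP'(s,t)\|\le Ae^{-(\gamma-A\varepsilon)u}\|v\|.\tag{4.8}$$

Apply this to $P$ on successive intervals of length at most $\delta\ell$. There we may take $\varepsilon=C(\delta\ell)^{\beta_1}\le1/(A\ell)$, and we obtain

$$\|vP(s,t)\|\le(eA)^{1+u/\ell}e^{-\gamma u}\|v\|\le C\exp\{-(\gamma-C/\ell)u\}\|v\|.\tag{4.9}$$

In particular the first part of (3.1) holds with $A_1=eA$ and $\gamma_1=\gamma/2$. These constants do not involve $\beta$ or $L$.

Because $\pi(x)G(x)=0$, the backward equation gives

$$\pi(t)P(s,t)-\pi(t)=\int_s^t\{\pi(t)-\pi(x)\}G(x)P(x,t)\,dx.\tag{4.10}$$

The vector multiplying $P(x,t)$ sums to zero. So the norm of (4.10) is at most

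$$C\int_0^u(y\delta)^{\beta_1}e^{-\gamma_1y}\,dy\le C\min(u,1)\,\delta^{\beta_1}.$$

Consequently, for every probability vector $\mu$,

$$\|\mu P(s,t)-\pi(t)\|\le2A_1e^{-\gamma_1u}+C\delta^{\beta_1}.\tag{4.11}$$

Thus (3.1) holds with $b=C\delta^{\beta_1}$. Theorem 3.1, with $h=(\log N_0/N_0)^{1/(2\beta+1)}$, now shows that for any given $D$ and large $K$,

$$\Pr(\|\hat p-\pi\|_\infty>Cr_0)\le N_0(\tau)^{-D}.\tag{4.12}$$

By (4.11), $\|p(t)-\pi(t)\|\le C\delta^{\beta_1}$ for $t\ge2\delta\ell/\gamma$. The error of $\hat p$ is bounded and $N_0^{-1}\le r_0$, so the second part of (3.3) follows.

*Step 2: the generator.* Put $H=\tau G$ and $N=N_1(\tau)$. Condition on a design satisfying (4.2) for pairs.

By (4.4), the expected number of pairs with $s_k\in J$ and $X(s_k)=i$ is at least $M_J(\kappa-b)-C$. This is at least $3\kappa M_J/4$ for small $\delta_0$ and large $K$. By (4.3), the actual number is at least $\kappa M_J/2$ for all $i$ and $J$, except with probability $CN^{1-cK^2}$.

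For fixed $i$, the vectors

$$\xi_k=1\{X(s_k)=i\}\,\nu_k^{-1}\{e_{X(t_k)}-e_iP(s_k,t_k)\}$$

are martingale differences, because $t_{k-1}<s_k$. Their entries are bounded by 3. By Azuma's inequality and (4.2), outside a further event of probability $CN^{1-cK^2}$,

$$\Big\|\sum_{s_k\in J}\xi_k\Big\|\le\frac{\kappa M_J\sigma(h)}{4\Lambda}$$

for all $i$, all $h\in\mathcal H$ and all strips $J$. On these events the smoother for row $i$ satisfies $\|S_h[\xi_k]\|_\infty\le\sigma(h)/2$. The required size of $K$ does not involve $\beta$ or $L$.

Since $\|H\|_\infty\le a$, truncation leaves $H$ unchanged. By (4.5) and (4.7), $\|P(s_k,t_k)-e^{\nu_kH(s_k)}\|\le C\delta^{\beta_1}$. So, when $X(s_k)=i$,

$$\nu_k^{-1}(e_{X(t_k)}-e_i)=e_iH(s_k)+e_iR\{\nu_k,H(s_k)\}+\xi_k+O(\delta^{\beta_1}).$$

Substitute this into (2.4), and use (2.1), (2.3) and (4.5). We obtain

$$\|\hat H_h-H\|_\infty\le C(h^\beta+\delta^{\beta_1})+\tfrac12\sigma(h)+\tfrac12\|\hat H_h-H\|_\infty.$$

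Move the last term to the left and apply (4.1), with $h=(\log N/N)^{1/(2\beta+1)}$. For large $K$ this gives

$$\Pr\{\min(1,\|\hat H-H\|_\infty)>Cr_1\}\le N_1(\tau)^{-D}.\tag{4.13}$$

*Step 3: the fitted process.* Put $\varepsilon_0=\|\bar p-\pi\|_\infty$ and $\varepsilon_1=\|\delta\bar G-Q\|_\infty$. The cell length is of order $\delta\ell$. Hence, by (4.5) and (4.6),

$$\varepsilon_0\le\|\hat p-\pi\|_\infty+Cr_0,\qquad\varepsilon_1\le C\|\hat H-H\|_\infty+Cr_0.\tag{4.14}$$

Since $\delta\bar p\bar G=\bar p(\delta\bar G-Q)+(\bar p-\pi)Q$, (2.6) gives

$$\|\delta\hat G-Q\|_\infty\le C(\varepsilon_0+\varepsilon_1).\tag{4.15}$$

Because $\mathcal K=\delta^{-1}\mathcal G$, on every cell we have

$$\|\delta\bar G\|\le C,\qquad\|ve^{y\delta\bar G}\|\le A\exp\{-(\gamma-C/\ell)y\}\|v\|\quad(y\ge0).\tag{4.16}$$

The rest of this step uses the choice of $\mathcal K$ only through (4.16).

By (2.6), $ve^{x\hat G}=e^{-\lambda x}ve^{x\bar G}$, and (4.16) holds for $\hat G$ too. An interval of length $u\delta$ meets at most $2+Cu/\ell$ cells. Therefore $\hat P$ satisfies the final bound in (4.9).

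Since $\bar p(x)\hat G(x)=0$, identity (4.10) remains true with $P$, $G$ and $\pi(x)$ replaced by $\hat P$, $\hat G$ and $\bar p(x)$. Bounding both versions as before, we find that

$$\|\pi(t)\{\hat P(s,t)-P(s,t)\}\|\le C\min(u,1)(\varepsilon_0+\delta^{\beta_1}).\tag{4.17}$$

Next multiply (4.7), with $P'=\hat P$ and $P''=P$, on the left by $v$. Both transition matrices in the integrand then act on vectors that sum to zero, so their decay factors multiply. Using (4.15), or alternatively bounding $v\hat P$ and $vP$ separately, we get

$$\|v\{\hat P(s,t)-P(s,t)\}\|\le C\min\{1,u(\varepsilon_0+\varepsilon_1)\}\exp\{-(\gamma-C/\ell)u\}\|v\|.\tag{4.18}$$

If $u\le2\ell/\gamma$, the exponential is at most $Ce^{-\gamma u}$. Otherwise $u\ge1$, and it is at most $e^{-\gamma u/2}\le\delta\le C\min(u,1)r_0$.

Write $e_i=\pi(t)+\{e_i-\pi(t)\}$, and apply (4.17) to the first part and (4.18) to the second. For all $s<t$,

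$$\|\hat P(s,t)-P(s,t)\|\le C\rho(u)\,(1+\varepsilon_0/r_0+\varepsilon_1/r_1).\tag{4.19}$$

*Step 4: expectations.* We always have $\varepsilon_0\le2$ and $\varepsilon_1\le2B$. Also $N_j^{-1}\le r_j$. Hence (4.12)–(4.14), with $D=1$, give $\mathrm E\varepsilon_j\le Cr_j$ for $j=0,1$. The first part of (3.3) follows from (4.19). □

### Proof of Theorem 3.3

We use disjoint bumps, as is usual for the supremum norm (Stone 1982; Tsybakov 2009, Chapter 2), together with Fano's inequality in the following form. If laws $\mathbb P_1,\dots,\mathbb P_m$ have average Kullback–Leibler divergence $\Delta$ from a law $\mathbb P_0$, then any rule for choosing among them errs, under one of them, with probability at least $1-(\Delta+\log2)/\log m$.

Let $N$ be $N_0$ or $N_1$, and put

$$m=8\big\lceil(N/\log N)^{1/(2\beta+1)}\big\rceil,\qquad h=1/(2m),\qquad\varepsilon=c_0h^\beta.$$

Then $\varepsilon$ is of order $r_0$ or $r_1$, respectively. Take an infinitely differentiable $\psi$, with values in $[0,1]$, which vanishes outside $(0,1)$ and equals 1 on $[\frac14,\frac34]$. For $1\le j\le m$ put $x_j=\frac12+(j-1)h$ and $g_j(t)=\varepsilon\psi\{(t-x_j)/h\}$, and let $g_0=0$. Consider two families:

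$$\begin{aligned}\text{(i)}\quad&Q_j=\gamma\big[\mathbf 1\{\pi_0+g_j(e_1-e_2)\}-I\big],&&N=N_0;\\ \text{(ii)}\quad&Q_j=(\gamma+g_j)(\mathbf 1\pi_0-I),&&N=N_1.\end{aligned}$$

The first perturbs the invariant law, and the second only the speed. We have $vQ_j=-\gamma v$ in (i) and $vQ_j=-(\gamma+g_j)v$ in (ii). As $B\ge4\gamma$ and $\kappa<1/q$, both families satisfy Assumption 3.1 when $c_0$ is small. Start every process from $\pi_0$.

The forward equation gives $P_0(s,t)=e^{-\gamma u}I+(1-e^{-\gamma u})\mathbf 1\pi_0$ and, in the respective families,

$$\begin{aligned}\text{(i)}\quad&P_j-P_0=\mathbf 1(e_1-e_2)\int_s^t\frac\gamma\delta e^{-\gamma(t-x)/\delta}g_j(x)\,dx,\\ \text{(ii)}\quad&P_j-P_0=(I-\mathbf 1\pi_0)\,e^{-\gamma u}\Big\{\exp\Big(-\frac1\delta\int_s^tg_j\Big)-1\Big\}.\end{aligned}\tag{4.20}$$

*Divergences.* Since $\sum_jg_j\le\varepsilon$, the sum $\sum_j\|P_j-P_0\|$ is at most $2\varepsilon(1-e^{-\gamma u})$ in (i), and at most $2\varepsilon ue^{-\gamma u}$ in (ii). All entries of $P_0$ are at least $(1-e^{-\gamma u})/q$. Bounding Kullback–Leibler divergence by $\chi^2$ divergence, we see that corresponding rows of $P_j$ and $P_0$ have divergence at most $q\|P_j-P_0\|^2/(1-e^{-\gamma u})$.

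Put $T_0=0$ and $u_k=u(T_{k-1},T_k)$, and let $\mathbb P_j$ be the law of the data. The design has the same law under each hypothesis. The chain rule for divergences therefore gives

$$\text{(i)}\quad m\Delta\le4q\varepsilon^2\,\mathrm E\sum_{k=1}^n(1-e^{-\gamma u_k}),\qquad\text{(ii)}\quad m\Delta\le\frac{4q\varepsilon^2}\gamma\,\mathrm E\sum_{k=2}^nu_ke^{-\gamma u_k}.\tag{4.21}$$

In (ii) we used $u/(e^{\gamma u}-1)\le1/\gamma$, and the fact that $X(T_1)$ is uniform under every hypothesis.

As $\sum_ku_k\le1/\delta$, the first sum is at most $\min(n,\gamma/\delta)$ and the second is at most $1/\delta$. The second can only increase if we sum over all pairs of design points, so its expectation is also at most

$$n^2f_1\delta\int_0^\infty ye^{-\gamma y}\,dy.$$

In both families, then,

$$\Delta\le C\varepsilon^2N/m\le Cc_0^2\log N\le\tfrac16\log m$$

for small $c_0$. Since $m\ge8$, the error probability in Fano's inequality is at least $\frac12$.

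*Separation.* For small $\delta$,

$$h/(2\delta)\ge c\delta^{-2\beta/(2\beta+1)}\ge2+\ell/\gamma.\tag{4.22}$$

Put $u'=\min\{u,h/(2\delta)\}$. Given $1\le j<j'\le m$, take $t=x_j+3h/4$ and $s=t-u\delta\ge0$. Then $P_{j'}(s,t)=P_0(s,t)$, and $g_j=\varepsilon$ on $[t-u'\delta,t]$. By (4.20), $\|P_j(s,t)-P_{j'}(s,t)\|$ is at least

$$\text{(i)}\quad2\varepsilon(1-e^{-\gamma u'})\ge c\min(u,1)r_0,\qquad\text{(ii)}\quad e^{-\gamma u}(1-e^{-\varepsilon u'})\ge c\min(1,u'r_1)e^{-\gamma u}.$$

An estimator whose error is less than half the separation identifies the hypothesis. So family (i) gives the first term of $\rho(u)$ as a lower bound, and family (ii) gives the second if $u'=u$. If $u'<u$, then (4.22) shows that $u\ge1$ and $e^{-\gamma u}\le\delta\le Cr_0$, so the first term suffices. Choosing the family with the larger separation proves the first assertion. The second follows from family (i), on taking $s=0$ in (4.20).

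Finally, let $T_k=k/n$ and $\delta=n^{-\alpha}$ with $\alpha>1$. Compare $Q_0$ with $2Q_0$, which is family (ii) with the single perturbation $g\equiv\gamma$. By (4.21), the divergence is at most $C\delta^{-1}e^{-\gamma/(n\delta)}\to0$. The transition matrices at lag $\delta$ stay a fixed distance apart. This proves the remark that ends Section 3.2. □

### Proof of Theorem 3.4

Condition on the design. Given the path up to $s_k$, the probability that $X(t_k)\ne X(s_k)$ is at most $B\tau/\delta$. If $\tau\le\kappa\delta/(4B)$, Azuma's inequality shows that $\tau$ has both properties in Section 2.3 with probability at most $2\exp\{-c(\log n)^2\}$. There are $O(\log n)$ candidates for $\tau$.

Choose $C_*$ such that $2A_1e^{-\gamma_1C_*/3}\le\kappa/8$, and consider the dyadic $\tau\in[C_*\delta,2C_*\delta)$. It is a candidate for large $n$. Since $N_1\ge n^\zeta$, (4.2) with $h=1$ and $K$ large shows that it supplies at least $(\log n)^2$ pairs with probability $1-O(n^{-2})$. By (4.11), each pair shows a change of state with conditional probability at least

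$$1-\max_i\pi_i(t_k)-\kappa/4\ge3\kappa/4.$$

By Azuma's inequality, this $\tau$ has both properties with probability $1-O(n^{-2})$.

Take $c_*\le a/(2BC_*)$ and $c_1=c_*\kappa/(4B)$. With probability $1-O(n^{-2})$, the value $\hat\tau$ is then one of a bounded number of deterministic points in $[c_1\delta,a\delta/B]$. Apply (4.12)–(4.14) to each of these points, with $D\ge2/\zeta$. Since $r_1\to0$, we obtain $\|\hat p-\pi\|_\infty\le Cr_0$, $\varepsilon_0\le Cr_0$ and $\varepsilon_1\le Cr_1$, with probability $1-O(n^{-2})$.

Now $\ell\le2\log n$ and $r_1$ is polynomially small, so $\varepsilon_1\le1/\ell$ for large $n$. Hence (4.8), applied to the constant generator $\bar G$ of each cell, gives (4.16). Therefore (4.19) holds, and together with (4.11) it bounds both suprema. The last assertion follows from the Borel–Cantelli lemma. □

## Appendix: The grid model

Here we define the estimators for Theorem 3.5 and prove it.

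*Estimators.* Take $\tau=2\delta$, and define $\hat p$, $\bar p$, pairs and cells as before. Each pair now has exactly one grid point in $(s_k,t_k]$. Let row $i$ of $\hat H_h$ be $S_h[e_{X(t_k)}]$, computed from the pairs with $X(s_k)=i$. Select $\hat H$ by (2.2), with $N=N_1(\tau)$.

On the cell with left endpoint $x$, let $\bar\Pi$ be the point of $\mathcal G'$ nearest to $\hat H(x)$, and put

$$\hat\Pi=\theta\bar\Pi+\mathbf 1(\bar p-\theta\bar p\bar\Pi),\qquad\theta^{-1}=\max_j\,(\bar p\bar\Pi)_j/\bar p_j\ge1.$$

This is a stochastic matrix. In place of (2.6) we have

$$\bar p\hat\Pi=\bar p,\qquad v\hat\Pi=\theta v\bar\Pi,\qquad\|\hat\Pi-\bar\Pi\|\le2(1-\theta)\le2\kappa^{-1}\|\bar p(\bar\Pi-I)\|.\tag{A.1}$$

Let $\hat P(s,t)$ be the ordered product of $\hat\Pi(k\delta)$ over $s<k\delta\le t$.

*Upper bound.* The invariant law is $\pi_0(\mathbf 1\pi_0+I-\Pi)^{-1}$, so (4.5) holds for $\Pi$ and $\pi$. Identities (4.7) and (4.10) become the telescoping sums

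$$P'(s,t)-P''(s,t)=\sum_{s<k\delta\le t}P'(s,k\delta-)\{\Pi'(k\delta)-\Pi''(k\delta)\}P''(k\delta,t),\tag{A.2}$$

$$\pi(t)P(s,t)-\pi(t)=\sum_{s<k\delta\le t}\{\pi(t)-\pi(k\delta)\}\{\Pi(k\delta)-I\}P(k\delta,t).\tag{A.3}$$

By the discrete Gronwall inequality, the bound in (4.8) becomes $A(e^{-\gamma}+A\varepsilon)^u\|v\|$. Applied to runs of $\lceil\ell\rceil$ steps, it gives (4.9). Since $|u-(t-s)/\delta|\le1$, (A.3) then gives (4.11) and (3.1), with $A_1=e^{1+\gamma}A$ and $\gamma_1=\gamma/2$. Hence (4.12) holds, and so does the second part of (3.3).

For a pair with $X(s_k)=i$, we have $e_{X(t_k)}=e_i\Pi(s_k)+\xi_k+O(\delta^{\beta_1})$, where $\xi_k$ is defined as before but without the factor $\nu_k^{-1}$. Step 2 of the proof of Theorem 3.2 therefore gives (4.13), with $H=\Pi$ and $R=0$.

Put $\varepsilon_1=\|\bar\Pi-\Pi\|_\infty\le2$. Then (4.14) holds, and (A.1) gives $\|\hat\Pi-\Pi\|_\infty\le C(\varepsilon_0+\varepsilon_1)$. It also gives $\|v\hat\Pi^k\|\le Ae^{-\gamma k}\|v\|$ on each cell, so $\hat P$ satisfies the final bound in (4.9). Now (A.3), and its version for $\hat P$, $\hat\Pi$ and $\bar p$, yield (4.17), while (A.2) yields (4.18). Bound (4.19) follows, and taking expectations gives the first part of (3.3).

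*Lower bound.* Use $\Pi_j(t)=\exp\{Q_j(t)\}$, with $Q_j$ from family (i) or (ii). These satisfy Assumption 3.2 for small $c_0$. The formula for $P_0$ is unchanged. In (4.20), the integral in (i) and the quantity $\delta^{-1}\int_s^tg_j$ in (ii) become, respectively,

$$\sum_{s<k\delta\le t}(1-e^{-\gamma})e^{-\gamma u(k\delta,t)}g_j(k\delta)\qquad\text{and}\qquad\sum_{s<k\delta\le t}g_j(k\delta).$$

The bounds on $\sum_j\|P_j-P_0\|$ are the same, and gaps with $u_k=0$ contribute no divergence. So (4.21) holds. We still have $\sum_ku_k\le1/\delta$, and the expected sum over all pairs is at most

$$n^2f_1\delta\int_0^\infty(y+1)e^{-\gamma(y-1)}\,dy\le Cn^2\delta.$$

For integer $u$, the interval $(t-u\delta,t]$ contains exactly $u$ grid points. The separation bounds therefore hold with $u'=\min\{u,\lfloor h/(2\delta)\rfloor\}$, and Fano's inequality completes the proof. □
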